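# A short proof that finitely many directions determine the sample projection depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projection depth is defined by a supremum over all directions. Liu, Zuo and Wang showed that, for the pair (Med, MAD), this supremum can be restricted to a finite set of directions depending on the data alone. Their proof divides the directions into polyhedral cones and solves a linear fractional program on each cone. We give a proof that needs neither step. Group the directions according to which of finitely many linear formulas for Med and MAD are correct there. A single substitution then shows that one arbitrary direction from each group is enough. The proof treats odd and even sample sizes together, and it covers data that are not in general position.

**Key words:** Projection depth; Projection median; Projection depth contour; Exact computation.

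## 1 Introduction

A depth function ranks the points of $\mathbb R^p$ by how central they are in a data cloud, and so provides multivariate substitutes for ranks, quantiles and the median. Well-known examples are halfspace depth (Tukey, 1975), simplicial depth (Liu, 1990) and projection depth (Liu, 1992; Zuo and Serfling, 2000; Zuo, 2003). The last is built on the outlyingness of Stahel (1981) and Donoho (1982), and is valued for the robustness of the estimators it induces.

The definition of projection depth involves infinitely many directions, so it is not evident that it can be evaluated exactly. For (Med, MAD), Zuo and Lai (2011) showed that finitely many directions suffice in the plane. Liu, Zuo and Wang (2013, Theorem 1) extended this to every dimension, for data in general position, with directions that do not depend on the point whose depth is wanted. Their theorem reduces depth contours and the projection median to linear programming. It underlies the algorithms of Liu and Zuo (2014) and the study of contours by Liu (2017). Šiman (2011) treats exact computation for related projection pursuit statistics.

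The proofs known to us have two stages. First, the directions are covered by polyhedral cones on which Med and MAD are linear. Liu, Zuo and Wang do this by sorting the projections, sorting their absolute deviations, resolving the signs of the deviations and writing out the resulting linear constraints. Second, polyhedral theory moves the maximum of a ratio of linear functions to an edge of its cone. For this they invoke a theorem of Swarup (1965) on linear fractional programming.

The present paper removes both stages. We use only that Med and MAD are continuous and homogeneous, and that in each direction they agree with some formula from a finite list of linear ones. We never determine where a given formula is correct, or what shape that set has. The only outside result required is that a continuous function on the sphere has a maximum.

Section 2 fixes the notation, and Section 3 contains the whole proof. Section 4 draws the consequences for contours and the median, and adds an explicit list of directions. Section 5 works through two small examples. The Appendix verifies the explicit list and is not needed for the main theorem.

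## 2 Definition

Let $\mathcal X^n=\{X_1,\dots,X_n\}$ be any sample in $\mathbb R^p$, with $n,p\ge1$ and repetitions allowed. Let $\mathcal S$ be the Euclidean unit sphere, and let $^\tau$ denote transposition. The median Med of $n$ numbers is the average of the $m$-th and the $m^*$-th smallest, where $m=\lfloor (n+1)/2\rfloor$ and $m^*=\lfloor (n+2)/2\rfloor$. For $u\in\mathbb R^p$, write the median and the median absolute deviation (MAD) of the projected sample as

$$
\mu(u)=\operatorname{Med}_i\,(u^\tau X_i),\qquad \sigma(u)=\operatorname{Med}_i\,|u^\tau X_i-\mu(u)|.
$$

Order statistics are continuous, so $\mu$ and $\sigma$ are continuous. They also satisfy

$$
\mu(\lambda u)=\lambda\mu(u),\qquad \sigma(\lambda u)=|\lambda|\,\sigma(u)\qquad(\lambda\in\mathbb R). \tag{1}
$$

For $x\in\mathbb R^p$ put

$$
Q(u,x)=\frac{u^\tau x-\mu(u)}{\sigma(u)},
$$

where $0/0=0$, and $c/0=\pm\infty$ according to the sign of $c\neq0$. By (1), $Q$ is odd in $u$. The outlyingness and the projection depth of $x$ are

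$$
O(x)=\sup_{u\in\mathcal S}|Q(u,x)|=\sup_{u\in\mathcal S}Q(u,x),\qquad PD(x)=\frac1{1+O(x)}.
$$

For $0<\alpha\le1$, the depth region is $PR(\alpha)=\{x:PD(x)\ge\alpha\}$ and the depth contour is $PC(\alpha)=\{x:PD(x)=\alpha\}$. A projection median $PM$ is a maximizer of $PD$.

## 3 The main idea

A median is an average of two entries of the list, possibly the same entry twice, and $|z|$ is either $z$ or $-z$. So consider the finite set $\mathcal L$ of all pairs $(a,b)$ of the form

$$
a=\frac{X_k+X_l}{2},\qquad b=\frac{\pm(X_r-a)\pm(X_s-a)}{2},\qquad 1\le k,l,r,s\le n,
$$

the two signs being chosen independently. For every $u\in\mathbb R^p$ the set

$$
T(u)=\{(a,b)\in\mathcal L:\ \mu(u)=u^\tau a,\ \ \sigma(u)=u^\tau b\}
$$

is non-empty. We call it the *type* of $u$. There are finitely many types, and they do not involve $x$.

Suppose that $u$ and $v$ have the same type. By continuity, a pair outside $T(u)$ is outside $T(w)$ for all $w$ near $u$. Since $\mathcal L$ is finite, for all small $\varepsilon>0$ we have

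$$
\emptyset\ne T(u-\varepsilon v)\subseteq T(u)=T(v).
$$

Hence a single pair of linear formulas gives $\mu$ and $\sigma$ at all three points $u$, $v$ and $u-\varepsilon v$. This proves the following.

**Proposition 1.** *If $T(u)=T(v)$, then for all sufficiently small $\varepsilon>0$,*

$$
\mu(u-\varepsilon v)=\mu(u)-\varepsilon\mu(v),\qquad \sigma(u-\varepsilon v)=\sigma(u)-\varepsilon\sigma(v). \tag{2}
$$

Assume first that $\sigma>0$ on $\mathcal S$. This is the setting of Liu, Zuo and Wang (see Remark 1). Form a finite set $U$ by picking, in any way, one unit vector of each type that occurs on $\mathcal S$.

Fix $x$. The continuous function $Q(\cdot,x)$ attains its maximum $t=O(x)$ at some $u\in\mathcal S$. By (1),

$$
w^\tau x-\mu(w)\le t\,\sigma(w)\quad\text{for all }w\in\mathbb R^p,\quad\text{with equality at }w=u. \tag{3}
$$

Let $v\in U$ have the type of $u$, and substitute $w=u-\varepsilon v$ in (3). Expanding by (2), subtracting the equality at $u$ and dividing by $-\varepsilon$, we get

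$$
v^\tau x-\mu(v)\ge t\,\sigma(v). \tag{4}
$$

Thus $v$ is also a maximizer, and $O(x)=\max_{v\in U}Q(v,x)$. This finishes the proof when $\sigma>0$.

If $\sigma$ vanishes somewhere on $\mathcal S$, pick instead one unit vector for each combination of a type and a vector of coordinate signs in $\{-,0,+\}^p$ that occurs on $\mathcal S$. Again call the resulting finite set $U$. When $u$ and $v$ have the same coordinate signs, $\|u-\varepsilon v\|_1=\|u\|_1-\varepsilon\|v\|_1$ for small $\varepsilon>0$. So for every $\delta>0$ the scale $\sigma_\delta=\sigma+\delta\|\cdot\|_1$ satisfies (2) whenever $v\in U$ represents $u$. It is also continuous, satisfies (1), and is positive on $\mathcal S$. Steps (3) and (4) therefore apply to the ratio $Q_\delta$ with denominator $\sigma_\delta$, and give

$$
|Q_\delta(w,x)|\le\max_{v\in U}Q_\delta(v,x)\le\max_{v\in U}Q(v,x)\qquad(w\in\mathcal S).
$$

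The second inequality holds because the middle term is non-negative and $\sigma_\delta\ge\sigma$. As $\delta\downarrow0$, the left side tends to $|Q(w,x)|$, also in the cases $0/0$ and $c/0$. Hence $O(x)\le\max_{v\in U}Q(v,x)$, and the reverse inequality is trivial. We have proved the main theorem.

**Theorem 1.** *Let projection depth be based on (Med, MAD). For every sample $\mathcal X^n$ in $\mathbb R^p$ there is a finite set $U\subset\mathcal S$, depending only on $\mathcal X^n$, such that*

$$
O(x)=\max_{v\in U}\frac{v^\tau x-\mu(v)}{\sigma(v)}\qquad\text{for all }x\in\mathbb R^p. \tag{5}
$$

*In particular, the directions in $U$ give the exact value of $PD(x)$ at every $x$.*

**Remark 1.** If $\sigma(u)=0$ for some $u\in\mathcal S$, then at least $\lfloor n/2\rfloor+1$ observations lie in one hyperplane. This cannot happen if $n\ge2p$ and the data are in general position, which are the conditions used by Liu, Zuo and Wang (2013). Under those conditions the proof ends at (4).

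**Remark 2.** The proof applies to any continuous $\mu$ and $\sigma\ge0$ that satisfy (1) and admit a finite list $\mathcal L$ with every $T(u)$ non-empty. For instance, the location may be a symmetrically trimmed mean, and the scale may be the interquartile range or the mean absolute deviation.

**Remark 3.** The observation that Med and MAD are given by finitely many linear formulas is already central to Zuo and Lai (2011) and Liu, Zuo and Wang (2013). The other ingredients are familiar in optimization. The type $T(u)$ is the active index set of a continuous selection, and it is well known that such a set cannot grow under a small perturbation (see Scholtes, 2012). Replacing a ratio by the inequality (3) is the device of Dinkelbach (1967). Stepping from a maximizer away from a competitor is the usual way to show that a convex function with a relative interior maximum is constant (Rockafellar, 1970, Theorem 32.1). Our contribution is to combine these so that cones and their edges are no longer needed.

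## 4 Exact computation of $PM$ and $PC(\alpha)$

The computational consequences found by Liu, Zuo and Wang follow from (5) as in their paper. With $\beta=1/\alpha-1$,

$$
PR(\alpha)=\{x:\ v^\tau x\le\mu(v)+\beta\sigma(v)\ \text{ for all }v\in U\}.
$$

This set is bounded, because $O(x)\le\beta$ implies $|x_j-\mu(e_j)|\le\beta\sigma(e_j)$ for each coordinate vector $e_j$. So every non-empty depth region is a polytope, whatever the data.

If $\sigma>0$ on $\mathcal S$, then $O$ is a maximum of finitely many non-constant affine functions. In that case $PC(\alpha)$ is the boundary of $PR(\alpha)$, and $PM$ is the $x$-part of a solution of the linear program

$$
\min_{t,x}\ t\qquad\text{subject to}\qquad v^\tau x-t\,\sigma(v)\le\mu(v)\quad(v\in U).
$$

Theorem 1 asserts only that $U$ is finite. In discussing computation, Liu, Zuo and Wang also give the order $O\big(\binom np^2\big)$, that is $O(n^{2p})$ for fixed $p$, for the number of directions. For completeness we supply an explicit list of at most that order.

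For indices $k,l,r,s$, put $Y_i=X_i-(X_k+X_l)/2$ and

$$
D_{klrs}=\{Y_i\pm Y_j:\ 1\le i\le n,\ j\in\{k,l,r,s\}\}.
$$

When $n$ is odd, allow only $k=l$ and $r=s$. Let $U^*$ consist of the unit vectors that are orthogonal to $p-1$ linearly independent members of a single set $D_{klrs}$.

**Proposition 2.** *If $\sigma>0$ on $\mathcal S$, then (5) holds with $U^*$ in place of $U$. For fixed $p$, the size of $U^*$ is $O(n^{p+1})$ when $n$ is odd, and $O(n^{\min\{p+3,\,2p\}})$ when $n$ is even.*

The proof is in the Appendix. It combines (3) and (4) with the cone technique of the earlier papers (Liu, Zuo and Wang, 2013; Liu and Zuo, 2014), for which we claim no novelty.

## 5 Examples

It may seem surprising that arbitrary representatives cannot miss the extremal directions. The first example shows why they do not. The second shows why degenerate data need the coordinate signs.

**Example 1.** Let $\mathcal X^4=\{\pm e_1,\pm e_2\}\subset\mathbb R^2$. Then $\mu(u)=0$ and $\sigma(u)=(|u_1|+|u_2|)/2$. Hence $O(x)=2\max\{|x_1|,|x_2|\}$, and the directions needed in (5) are $\pm e_1,\pm e_2$.

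The type of $e_1$ contains both pairs with $a=0$ and $b=(e_1\pm e_2)/2$. A unit vector $v$ of the same type therefore satisfies $|v_1|+|v_2|=v_1+v_2=v_1-v_2$, which forces $v=e_1$. By symmetry, each of the four directions is the only unit vector of its type, so every choice of $U$ contains all four. This is why a type must record all the correct formulas and not just one of them.

**Example 2.** Let every observation equal $0$. All directions then have the same type, while $O(x)=\infty$ for every $x\ne0$. A single representative $v$ would fail at $x=-v$. Each $\pm e_j$ is the only unit vector with its coordinate signs, so the refined set $U$ contains all of them, and (5) holds.

## Appendix: Proof of Proposition 2

Fix $x$, and let $u\in\mathcal S$ maximize $Q(\cdot,x)$. Choose $k,l$ so that $u^\tau X_k$ and $u^\tau X_l$ are the $m$-th and $m^*$-th smallest projections. Choose $r,s$ in the same way for the numbers $|u^\tau Y_i|$. If $n$ is odd, take $k=l$ and $r=s$. Write $D=D_{klrs}$ and

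$$
C=\{w\in\mathbb R^p:\ \operatorname{sgn}(w^\tau d)\in\{0,\operatorname{sgn}(u^\tau d)\}\ \text{ for all }d\in D\}.
$$

This is a closed cone containing $u$.

*The functions $\mu$ and $\sigma$ are linear on $C$.* Let $w\in C$ and $j\in\{k,l,r,s\}$. Any weak inequality between $u^\tau X_i$ and $u^\tau X_j$ remains true with $w$ in place of $u$, since $X_i-X_j\in D$. The same holds for $|u^\tau Y_i|$ and $|u^\tau Y_j|$, since

$$
|w^\tau Y_i|^2-|w^\tau Y_j|^2=w^\tau(Y_i-Y_j)\cdot w^\tau(Y_i+Y_j).
$$

An entry of a list of $n$ numbers equals the $q$-th smallest exactly when at least $q$ entries are at most it and at least $n-q+1$ entries are at least it. So $k,l,r,s$ keep their roles at $w$, and

$$
\mu(w)=\tfrac12\,w^\tau(X_k+X_l),\qquad \sigma(w)=\tfrac12\big(|w^\tau Y_r|+|w^\tau Y_s|\big).
$$

Since $2Y_j\in D$, we have $|w^\tau Y_j|=\operatorname{sgn}(u^\tau Y_j)\,w^\tau Y_j$. Both expressions are therefore linear in $w$.

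*Every unit vector $v\in C$ is a maximizer.* For small $\varepsilon>0$ we have $u-\varepsilon v\in C$. Hence (2) holds, and (3) gives (4) as before.

*Some unit vector of $C$ lies in $U^*$.* Take a unit vector $v\in C$ orthogonal to as many members of $D$ as possible. Let $W$ be the orthogonal complement of those members, and suppose that $\dim W\ge2$. Move $w$ from $v$ to $-v$ along a half circle in $W\cap\mathcal S$.

We have $-v\notin C$, since otherwise linearity would give $\sigma(-v)=-\sigma(v)<0$. Thus some of the products $w^\tau d$, $d\in D$, are non-zero at $w=v$, and each of these changes sign along the way. At the first point where one of them vanishes, $w$ is still in $C$ and is orthogonal to more members of $D$ than $v$ is. This is a contradiction. Hence $\dim W=1$, so $v\in U^*$, and (5) holds with $U^*$.

*The count.* Any $p-1$ linearly independent vectors are orthogonal to exactly two unit vectors. For odd $n$ there are at most $n^2$ sets $D_{klrs}$, each with at most $4n$ members, so $|U^*|\le2n^2(4n)^{p-1}$. For even $n$ there are at most $n^4$ sets, each with at most $8n$ members, so $|U^*|\le2n^4(8n)^{p-1}$. Finally, for fixed $k,l$, all the sets $D_{klrs}$ lie in $\{Y_i\pm Y_j:1\le i,j\le n\}$, which gives $|U^*|\le2n^2(2n^2)^{p-1}$. $\square$
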